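\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\HH}{\mathbb H}
\newcommand{\K}{\mathsf K}
\newcommand{\cC}{\mathcal C}
\newcommand{\ep}{\varepsilon}
\newcommand{\inn}[1]{\langle #1\rangle}
\newcommand{\sn}[1]{[\![\,#1\,]\!]}

\begin{document}
\title[Optimal path couplings]{On Optimal Path Couplings of L\'evy Processes and Random Walks}
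\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $X$ and $Y$ be L\'evy processes, or random walks, on $\R^d$ with the same mean and covariance and with a finite moment of order greater than four. For distinct L\'evy processes, Kang and Lim showed that $\E|X_t-Y_t|^2$ grows linearly under the best Markovian coupling. We solve the problem over \emph{all} couplings of the two path laws. The least value of $\E\int_0^T|X_t-Y_t|^2dt$ is $\K\,T\log T+O(T)$, where $\K$ is an explicit quadratic form in the difference of the third moments. In particular, the squared quadratic Wasserstein distance in Donsker's theorem on $L^2[0,1]$ equals
\[
\Big(\frac{(\E\xi_1^3)^2}{12\sqrt3\,\pi}+o(1)\Big)\frac{\log n}{n}.
\]
A coupling with bounded mean-square error exists if and only if the third moments agree. When the cost is minimized in probability instead of in mean, the optimal constant is exactly $\K/2$. The main tool is a second-order strong approximation: a random walk equals a Gaussian walk, plus an explicit quadratic functional of that walk, plus an error which is bounded in $L^2$ uniformly in time. No smoothness of the step law is required.
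\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

A \emph{coupling} places two stochastic processes on one probability space, and a good coupling keeps them close. How close they can be depends on the structure that the coupling must respect. For two L\'evy processes $X,Y$ and the squared distance there are three natural choices.

The weakest is a \emph{pointwise coupling}, in which the laws of $X_t$ and $Y_t$ are coupled separately for each $t$. If the means and covariances agree and the fourth moments are finite, the optimal cost stays bounded as $t\to\infty$ \cite{Rio09,Bonis20}. However, these couplings need not come from a coupling of the two processes.

The strongest is a \emph{Markovian coupling}, in which the pair is again a Markov process. The corresponding optimization problem goes back to Chen \cite{Chen}. Kang and Lim \cite{KL} solved it for L\'evy processes by transporting one L\'evy triplet to the other. They proved that pointwise and Markovian couplings have the same optimal cost to first order as $t\to0$. For large $t$ the two are far apart, since the optimal Markovian cost is linear in $t$.

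Between them lie the \emph{path couplings}, which are arbitrary couplings of the laws of the two trajectories. These are the couplings that define the Wasserstein distance on path space, and they are the subject of the strong approximation theory of Koml\'os, Major and Tusn\'ady \cite{KMT}. That theory produces good couplings, but it does not identify the optimal quadratic cost or the couplings that attain it.

This paper does both, for large times. The optimal cost per unit time is $\K\log T+O(1)$, with an explicit constant $\K$ that depends on the L\'evy triplets only through their second and third moments. An optimal coupling with Brownian motion is, up to an error that is bounded on average, an explicit quadratic map of the Brownian path. As an example, let $X$ be a compensated Poisson process of rate one and $Y$ a standard Brownian motion. The least value of $\int_0^T\E|X_t-Y_t|^2dt$ is then
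\[
O(T)\ \ \text{(pointwise)},\qquad \frac{T\log T}{12\sqrt3\,\pi}+O(T)\ \ \text{(path)},\qquad T^2\ \ \text{(Markovian)}.
\]

Section~\ref{sec:main} formulates the problems and states the results, which are Theorems~\ref{thm:cost}, \ref{thm:growth}, \ref{thm:typical}, \ref{thm:expansion} and Corollary~\ref{cor:donsker}. It ends with the plan of the proofs.

\subsection*{List of symbols and notations}\mbox{}\par
{\small
\begin{center}
\begin{tabular}{lcl}
$\cC_T$, $\K$ &:& optimal path cost and its leading constant\\
$\Sigma$, $\lambda_a$ &:& common covariance matrix and its eigenvalues\\
$\xi,\xi'$; $\kappa,\kappa'$ &:& standardized increments and their third moment tensors\\
$\HH$, $|\cdot|_\Sigma$ &:& the space $(\R^d)^n$ and the norm that defines the cost\\
$\nabla,\nabla^*$; $\partial$ &:& difference operators in time; gradient of a function on $\HH$\\
$P_s,\tilde P_s$ &:& discrete heat semigroups on increments and on paths\\
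$v_s^\kappa$, $V^\kappa$ &:& quadratic corrector at scale $s$, and its integral over scales\\
$\gamma_s$, $\rho_s$ &:& law of the stochastic heat flow and its relative score\\
$\|\cdot\|_r$ &:& norm of $L^r(\PP)$
\end{tabular}
\end{center}}

\section{Framework, Research Problems, and Main Results}\label{sec:main}

\subsection{Path couplings}
Throughout, $X$ and $Y$ are either two L\'evy processes or two random walks with i.i.d.\ steps. They take values in $\R^d$ and start at the origin. For random walks, times are integers and $\int_0^T\cdot\,dt$ stands for $\sum_{t=1}^T$. Our standing assumption is:
\begin{itemize}
\item[(H)] $\E|X_1|^p+\E|Y_1|^p<\infty$ for some $p>4$, and $X_1,Y_1$ have the same mean and the same covariance matrix $\Sigma$.
\end{itemize}
We subtract the common mean, restrict to the range of $\Sigma$ and rotate the coordinates. We may thus assume that the processes are centered and that $\Sigma=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$ with all $\lambda_a>0$. Superscripts $a,b,c$ denote coordinates in $\R^d$. Constants $C,c>0$, and those in $O(\cdot)$, may depend on the two laws and on the exponents of the norms involved. They never depend on a time horizon, a time or a scale.

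\begin{definition}[Optimal path cost]
A \emph{path coupling} of $X$ and $Y$ is a pair of processes on one probability space that have the laws of $X$ and $Y$, respectively. We put
\[
\cC_T:=\inf\ \E\int_0^T|X_t-Y_t|^2\,dt ,
\]
where the infimum is over all path couplings.
\end{definition}

Thus $\cC_T$ is the squared quadratic Wasserstein distance between two laws on $L^2([0,T];\R^d)$. If the means or covariances differ, the one-time marginals already force a cost of order at least $T^2$. This is why (H) requires them to agree.

\begin{problem}[Optimal path coupling problem]\label{prob:1}
Determine the asymptotics of $\cC_T$ as $T\to\infty$, and describe the optimal couplings.
\end{problem}

\begin{problem}[Long-time optimality gap problem]\label{prob:2}
When does there exist a path coupling for which $\E|X_t-Y_t|^2$ is bounded, as the optimal pointwise cost is?
\end{problem}

\subsection{Existing results}
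For L\'evy processes with equal means, Kang and Lim \cite{KL} proved that the minimum of $\E|X_t-Y_t|^2$ over Markovian couplings is $2t\,\mathcal W_{\mathcal G}^2$. Here $\mathcal W_{\mathcal G}$ is their transport distance between the two generators, which is positive unless the laws coincide. Lim and Ooi \cite{LO} showed that immersion couplings do no better. Any improvement on linear growth must therefore leave that class.

At a single time the theory is precise. Rio \cite{Rio09} and Bonis \cite{Bonis20} proved, in one and in several dimensions, that a sum of i.i.d.\ vectors with four moments stays within bounded $W_2$-distance of a Gaussian vector. Limiting constants are studied in \cite{Rio11,Bonis24}. These results cannot give a lower bound for $\cC_T$ of order larger than $T$.

On path space, the theorem of Koml\'os, Major and Tusn\'ady \cite{KMT} and its multidimensional versions \cite{Einmahl,Zaitsev} give a uniform error $O(\log T)$ under exponential moments. This order is optimal for the uniform norm \cite{Bartfai}, and it yields $\cC_T=O(T\log^2T)$. Stein's method gives expansions for smooth functionals of the path \cite{Barbour} and upper bounds in Wasserstein distances \cite{CD}. We know of no earlier lower bound for $\cC_T$ under (H) of order larger than $T$, and of no identification of a leading constant.

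\subsection{The optimal cost}
Define
\begin{equation}\label{eq:K}
\K:=\frac1{12\pi}\sum_{a,b,c=1}^d
\frac{\big(\E[X_1^aX_1^bX_1^c]-\E[Y_1^aY_1^bY_1^c]\big)^2}
{\sqrt{\lambda_a\lambda_b\lambda_c\,(\lambda_a+\lambda_b+\lambda_c)}} .
\end{equation}
For L\'evy processes with L\'evy measures $\mu,\nu$, the difference in the numerator equals $\int z^az^bz^c\,d(\mu-\nu)(z)$. Our first theorem answers the first half of Problem~\ref{prob:1}.

\begin{theorem}[Exact asymptotics]\label{thm:cost}
Under \textup{(H)}, as $T\to\infty$,
\[
\cC_T=\K\,T\log T+O(T).
\]
\end{theorem}

\begin{corollary}[Exact rate in Donsker's theorem]\label{cor:donsker}
Let $\xi_1,\xi_2,\dots$ be i.i.d.\ real variables with mean $0$, variance $1$ and a finite moment of order $p>4$. Let $S^{(n)}$ be the polygonal line through the points $(i/n,\,n^{-1/2}\sum_{j\le i}\xi_j)$, and let $B$ be a standard Brownian motion. The quadratic Wasserstein distance between their laws on $L^2[0,1]$ satisfies
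\[
W_2(S^{(n)},B)=\frac{|\E\xi_1^3|}{(12\sqrt3\,\pi)^{1/2}}\sqrt{\frac{\log n}{n}}+O\Big(\frac1{\sqrt n}\Big).
\]
\end{corollary}

The next theorem is the counterpart, for path couplings, of the minimal growth property of \cite{KL}. It settles Problem~\ref{prob:2}.

\begin{theorem}[Minimal growth]\label{thm:growth}
Assume \textup{(H)}.

\textup{(i)} There is one path coupling such that $\|X_t-Y_t\|_2\le\sqrt{\K\log t}+C$ for all $t\ge1$.

\textup{(ii)} Every path coupling satisfies $\limsup_{t\to\infty}\E|X_t-Y_t|^2/\log t\ge\K$.

In particular, a path coupling with $\sup_t\E|X_t-Y_t|^2<\infty$ exists if and only if $X_1$ and $Y_1$ have the same third moments.
\end{theorem}

Half of the optimal mean cost is paid by most pairs of paths, whatever the coupling. The other half can be avoided outside an event of small probability.

\begin{theorem}[Optimal cost in probability]\label{thm:typical}
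Assume \textup{(H)}.

\textup{(i)} For every $T\ge2$ and every path coupling,
\[
\E\Big(\frac\K2\,T\log T-\int_0^T|X_t-Y_t|^2dt\Big)_+\le CT.
\]

\textup{(ii)} There are path couplings, depending on $T$, under which
\[
\frac1{T\log T}\int_0^T|X_t-Y_t|^2dt\longrightarrow\frac\K2\qquad\text{in probability.}
\]
\end{theorem}

\begin{remark}
The number four in (H) cannot be lowered. Let $3<q<4$, let $X$ be centered with L\'evy measure $z^{-1-q}\mathbf 1_{\{z\ge1\}}dz$, and let $Y$ be a Brownian motion with the same variance. Put $b_t=\sqrt t\log t$. For large $t$, a single large jump gives $\PP(X_t>2b_t)\ge c\,t\,b_t^{-q}$, while $\PP(Y_t>b_t)$ decays faster than any power of $t$. Hence $\E|X_t-Y_t|^2\ge t^{2-q/2-o(1)}$ under every coupling.
\end{remark}

\subsection{Second-order strong approximation}\label{sec:notation}
To describe the optimal couplings we fix $n\ge1$ and work in $\HH=(\R^d)^n$, with its Euclidean product $\inn{\cdot,\cdot}$ and norm $|\cdot|$. The matrix $\Sigma$ acts on $\HH$ site by site, and we write $\inn{u,u'}_\Sigma=\inn{u,\Sigma u'}$ and $|u|_\Sigma^2=\inn{u,u}_\Sigma$. The difference operator and its adjoint are
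\[
(\nabla u)_i=u_i-u_{i-1},\qquad(\nabla^*u)_i=u_i-u_{i+1},\qquad\text{with }u_0=u_{n+1}=0 .
\]
Thus $\nabla^{-1}$ maps increments to partial sums. Put
\[
A=\Sigma^{-1}\nabla\nabla^*,\quad\tilde A=\Sigma^{-1}\nabla^*\nabla,\quad P_s=e^{-sA},\quad\tilde P_s=e^{-s\tilde A}.
\]
The operators $A,\tilde A$ are symmetric and positive definite, and $\nabla^*P_s=\tilde P_s\nabla^*$.

For a symmetric $3$-tensor $\kappa$ and $u,u'\in\R^d$, let $\kappa[u]$ be the matrix with entries $\sum_c\kappa_{abc}u^c$, and let $\kappa[u,u']=\kappa[u]u'$. On $\HH$ we apply this site by site. With $\eta$ a standard Gaussian vector in $\HH$, define quadratic maps $\HH\to\HH$ by
\begin{equation}\label{eq:v}
\begin{gathered}
v_s^\kappa(z)=\tfrac12\nabla^*P_s\big(\kappa[P_sz,P_sz]-\E\,\kappa[P_s\eta,P_s\eta]\big),\\
V^\kappa_{s_0,s_1}=\Sigma^{-1}\int_{s_0}^{s_1}v_s^\kappa\,ds,\qquad V^\kappa=V^\kappa_{1,\infty}.
\end{gathered}
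\end{equation}
They are linear in $\kappa$.

\begin{theorem}[Second-order strong approximation]\label{thm:expansion}
Let $\xi=(\xi_1,\dots,\xi_n)$ have i.i.d.\ entries with mean zero, identity covariance, third moment tensor $\kappa$ and a finite moment of order $p>4$. Let $\zeta$ be standard Gaussian in $\HH$, and write $S=\nabla^{-1}\xi$ and $B=\nabla^{-1}\zeta$ for the two walks.

\textup{(i)} There is a coupling of $\xi$ and $\zeta$ such that, for every $1\le r<p/2$,
\[
\max_{1\le i\le n}\big\|S_i-B_i-V^\kappa(\zeta)_i\big\|_r\le C .
\]

\textup{(ii)} Let $\K$ be the constant \eqref{eq:K} of the walks $\Sigma^{1/2}S$ and $\Sigma^{1/2}B$. Every coupling of $\xi$ and $\zeta$ satisfies
\[
\E|S-B|_\Sigma^2\ \ge\ \K\,n\log n-Cn+\tfrac14\,\E\big|S-B-V^\kappa(\zeta)\big|_\Sigma^2 .
\]
\end{theorem}

By (ii) and Theorem~\ref{thm:cost}, every optimal coupling of the two walks obeys the expansion in (i), with a mean-square error that is bounded on average over $i$. This answers the second half of Problem~\ref{prob:1} for a Gaussian target. For two general walks, \eqref{eq:pyth} below shows in the same way that both obey the expansion with one common $\zeta$.

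\subsection{Discussion, methods of proof, and organization}
We transport the law of $\xi$ to the Gaussian law along a discrete stochastic heat equation. By time $s$, this flow has made the walk Gaussian on time scales below $\sqrt s$. The velocity of the transport is expressed through the score $\rho_s$, and it has size $1/s$ at each site. The central estimate identifies this velocity with the quadratic map $v_s^\kappa$, up to an error $s^{-1-\delta}$ that is uniform in $n$. The error is integrable in $s$, and Theorem~\ref{thm:expansion}(i) follows. The map $V^\kappa$ is the gradient of a cubic polynomial. We use that polynomial as an approximate Kantorovich potential, which gives the lower bounds and also sharpens the upper bound.

Several of these ideas have a history. Transport along a heat flow is due to Otto and Villani \cite{OV}; see also \cite{KM}. Ledoux, Nourdin and Peccati \cite{LNP} estimated the score by Stein identities. Bonis \cite{Bonis20,Bonis24} did so with exchangeable pairs and extracted the third moment term in fixed dimension. Stein's method and the permutation symmetry of the increments were used for strong approximation by Chatterjee \cite{Chatterjee}. Lemma~\ref{lem:replace} is in the spirit of the Boltzmann--Gibbs principle \cite{BR}. The linearization that produces the constant is analogous to the one proposed in \cite{CLPS}, and justified in \cite{AST}, for planar random matching.

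The difficulty specific to path space is uniformity in $n$. Resampling one increment shifts the whole future of the walk, and the noise added up to time $s\ll n$ cannot hide such a shift. We therefore use only exchanges of neighboring increments, which move the path at no more than three sites. Applied twice, these exchanges suffice to identify the second-order term.

\subsubsection*{Future directions}
We do not know whether $\cC_T/T-\K\log T$ converges, or whether Theorem~\ref{thm:cost} holds with exactly four moments. The optimal constant for the cost $|x-y|^q$ with $q\ne2$ is also left open.

\subsubsection*{Organization}
Section~\ref{sec:score} expands the score, and Section~\ref{sec:flow} constructs the coupling. Section~\ref{sec:dual} contains the duality argument. Section~\ref{sec:proofs} completes the proofs of the main results. Three lemmas that rest on heat kernel computations are proved in Appendix~\ref{app}.

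\section{Expansion of the Score along the Stochastic Heat Flow}\label{sec:score}

Let $\xi_1,\xi_2,\dots$ be an infinite i.i.d.\ sequence with the law in Theorem~\ref{thm:expansion}, and let $\eta$ be an independent standard Gaussian vector in $\HH$. Operators on $\HH$ act on the first $n$ terms of $\xi$. Put
\[
Q_s=(I-P_{2s})^{1/2},\qquad Z_s=P_s\xi+Q_s\eta,\qquad\gamma_s=\operatorname{law}(Z_s),\qquad0\le s\le\infty .
\]
Each $\gamma_s$ is centered with identity covariance, and $\gamma_\infty$ is the standard Gaussian law. For $s>0$ the law $\gamma_s$ has a smooth positive density. Its \emph{relative score} is $\rho_s(z)=z+\partial\log\gamma_s(z)$. The aim of this section is the following result.

\begin{proposition}\label{prop:score}
Let $1\le r<p/2$. There is $\delta>0$ such that, for all $s\ge1$ and $i\le n$,
\[
\big\|\big(\nabla^*\rho_s(Z_s)-v_s^\kappa(Z_s)\big)_i\big\|_r\le Cs^{-1-\delta}.
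\]
\end{proposition}

\subsection{Preliminary estimates}
The semigroups $P_s,\tilde P_s$ act on the $a$-th coordinate through $n\times n$ matrices $p_s^a(i,j)$ and $\tilde p_s^a(i,j)$. The next lemma is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:kernel}
The following hold for all $s>0$.

\textup{(a)} The matrices $p_s^a,\tilde p_s^a$ are symmetric and nonnegative. Their row sums are at most $1$, and their entries are at most $Cs^{-1/2}e^{-cs/n^2}$.

\textup{(b)} The rows of $\nabla^*P_s$ and of $\nabla\tilde P_s$ have $\ell^1$-norm at most $Cs^{-1/2}$ and $\ell^2$-norm at most $Cs^{-3/4}$.

\textup{(c)} The operator norms of $P_s\nabla$ and $AP_s$ on $\HH$ are at most $Cs^{-1/2}$ and $s^{-1}$, respectively. The diagonal entries of $\nabla^*P_{2s}(I-P_{2s})^{-1}\nabla$ are at most $Cs^{-3/2}$.
\end{lemma}

We use one moment inequality. Suppose that each $\chi_j$ is a function of $\eta$ and $\xi_j,\dots,\xi_{j+3}$, and that $\E[\chi_j\mid\eta]=0$. Along each residue class modulo $4$, the $\chi_j$ are martingale differences. Burkholder's inequality therefore gives, for $1<r<\infty$,
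\begin{equation}\label{eq:burk}
\Big\|\sum_j\chi_j\Big\|_r\le C\Big(\sum_j\|\chi_j\|_r^{\,r\wedge2}\Big)^{1/(r\wedge2)} .
\end{equation}
In particular, the $L^p$-norm of a linear form in $(\xi,\eta)$ is at most $C$ times its $L^2$-norm. Combine this with Lemma~\ref{lem:kernel}(a,b). If $z$ has law $\gamma_t$ for some $t\in[0,\infty]$, and $\tau$ is a fixed symmetric tensor, we obtain
\begin{equation}\label{eq:basic}
\|(P_sz)_i\|_p\le Cs^{-1/4}e^{-cs/n^2},\qquad\|v_s^\tau(z)_i\|_{p/2}\le Cs^{-1}.
\end{equation}

For the rest of the section fix $s\ge1$, and drop it from $P,\tilde P,Q,Z$. Write $\rho=\rho_s(Z)$ and
\[
\ep=s^{-3/4},\qquad w=PQ^{-1}\eta,\qquad g=\nabla^*w,\qquad m=PZ,\qquad\Delta_j=\xi_j-\xi_{j+1}.
\]
We extend $w,g,m$ by zero to the sites $j>n$, so that $g_j=w_j-w_{j+1}$ for all $j\ge1$. By Lemma~\ref{lem:kernel}(c), the Gaussian vectors $g_j$ satisfy $\|g_j\|_r\le C\ep$ for each finite $r$.

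Differentiating the density of $Z$ gives $\partial\log\gamma_s(Z)=-\E[Q^{-1}\eta\mid Z]$. Since $Q^2=I-P^2$, we find
\begin{equation}\label{eq:rho}
\rho=P\,\E[\xi-w\mid Z],\qquad w-m=-P^2(\xi-w).
\end{equation}
We have $(\nabla^*\xi)_j=\Delta_j$ for $j<n$, and $(\nabla^*\xi)_n=\Delta_n+\xi_{n+1}$. The vector $\xi_{n+1}$ is centered and independent of $(Z,\eta)$. Hence, for every integrable function $H$ of $\eta$,
\begin{equation}\label{eq:ghost}
\E\big[H\,(\nabla^*(\xi-w))_j\mid Z\big]=\E\big[H\,(\Delta_j-g_j)\mid Z\big],\qquad j\le n .
\end{equation}
In particular, $\nabla^*\rho=\tilde P\,\E[\Delta-g\mid Z]$.

\subsection{An exchange identity}
Let $j\ge1$ and $\beta\in\{1,2\}$. Let $\xi^\sigma$ be the sequence obtained from $\xi$ by exchanging $\xi_{j+l}$ with $\xi_{j+\beta+l}$ for $0\le l<\beta$. Put $k=Q^{-1}P(\xi-\xi^\sigma)$ and
\begin{equation}\label{eq:L}
L=\inn{k,\eta}=\sum_{l<\beta}(\xi_{j+l}-\xi_{j+\beta+l})\cdot(w_{j+l}-w_{j+\beta+l}).
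\end{equation}
Since $|k|^2$ is the variance of $L$ given $\xi$, the bound on $g$ gives
\begin{equation}\label{eq:k}
|k|\le C\ep\sum_{l<\beta}|\xi_{j+l}-\xi_{j+\beta+l}| .
\end{equation}

\begin{lemma}\label{lem:exchange}
Let $F$ be a function of $\xi_j,\dots,\xi_{j+2\beta-1}$ with at most quadratic growth and with $F(\xi^\sigma)=-F(\xi)$. Let $H$ be a real affine function of $\eta$. Then
\begin{equation}\label{eq:exact}
\E[FH\mid Z]=\tfrac12\,\E\Big[F\big(H(\eta)-H(\eta+k)\,e^{-L-|k|^2/2}\big)\,\Big|\,Z\Big].
\end{equation}
Moreover, with $C$ depending on $F$ only through its growth constant,
\begin{equation}\label{eq:approx}
\Big\|\E\Big[FH-\tfrac12F\big(HL-\E[HL\mid\xi]\big)\,\Big|\,Z\Big]\Big\|_1\le C\ep^2\|H\|_2 .
\end{equation}
\end{lemma}

\begin{proof}
The sequences $\xi^\sigma$ and $\xi$ have the same law, and $P\xi^\sigma+Q\eta=P\xi+Q(\eta-k)$. For bounded measurable $\psi$ it follows that
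\begin{align*}
\E[FH\psi(Z)]&=-\E\big[F\,H(\eta)\,\psi(P\xi+Q(\eta-k))\big]\\
&=-\E\big[F\,H(\eta+k)\,e^{-L-|k|^2/2}\,\psi(Z)\big].
\end{align*}
In the last step we shifted $\eta$ by $k$, with $\xi$ fixed. This proves \eqref{eq:exact}.

Write $H=h_0+\inn{h_1,\eta}$. For fixed $\xi$, let $\Psi(t)=H(\eta+tk)e^{-tL-t^2|k|^2/2}$. Then
\[
\Psi'(0)=\inn{h_1,k}-HL=\E[HL\mid\xi]-HL,\qquad\Psi''(0)=H(L^2-|k|^2)-2\inn{h_1,k}L .
\]
Shifting $\eta$ by $tk$ shows that $\E[|\Psi''(t)|\mid\xi]$ does not depend on $t$. It is therefore at most $C\|H\|_2|k|^2$. By Taylor's formula, the left side of \eqref{eq:approx} is at most $C\|H\|_2\,\E[|F||k|^2]$. We conclude by \eqref{eq:k} and the finiteness of the fourth moment.
\end{proof}

\subsection{The size of the score}

\begin{lemma}\label{lem:size}
For $i\le n$ we have $\|(\nabla^*\rho)_i\|_{p/2}\le Cs^{-1}$ and $\|(A\rho)_i\|_{p/2}\le Cs^{-3/2}$.
\end{lemma}

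\begin{proof}
Let $r=p/2$. Apply \eqref{eq:exact} with $\beta=1$ and $H=1$ to the coordinates of $F=\Delta_j\mathbf 1_{\{\ep|\Delta_j|\le1\}}$. Here $L=\Delta_j\cdot g_j$. We get $\E[\Delta_j-g_j\mid Z]=\E[N_j\mid Z]$, where
\[
N_j=\Delta_j\mathbf 1_{\{\ep|\Delta_j|>1\}}+\tfrac12F\big(1-e^{-L-|k|^2/2}\big)-g_j .
\]
When $F\ne0$ we have $|k|\le C\ep|\Delta_j|\le C$. For such $\xi$, the variables $1-e^{-L-|k|^2/2}$ and $1-e^{-L-|k|^2/2}-L$ have $L^r$-norms with respect to $\eta$ at most $C|k|$ and $C|k|^2$, respectively.

The first bound, together with $|\Delta_j|\mathbf 1_{\{\ep|\Delta_j|>1\}}\le\ep|\Delta_j|^2$, gives $\|N_j\|_r\le C\ep$. Next, $\Delta_j$ is symmetric and $\frac12\E[\Delta_j\otimes\Delta_j]=I$. The second bound therefore gives
\[
\|\E[N_j\mid\eta]\|_r\le C\,\E\big[|\Delta_j|^2\mathbf 1_{\{\ep|\Delta_j|>1\}}\big]\|g_j\|_r+C\ep^2\,\E|\Delta_j|^3\le C\ep^2 .
\]
By \eqref{eq:burk}, for any real numbers $u_j$,
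\[
\Big\|\sum_ju_jN_j\Big\|_r\le C\big(\ep|u|_{\ell^2}+\ep^2|u|_{\ell^1}\big).
\]
Now $\nabla^*\rho=\tilde P\,\E[N\mid Z]$ and $A\rho=\Sigma^{-1}\nabla\tilde P\,\E[N\mid Z]$. The rows of $\tilde P$ and $\nabla\tilde P$ have bounded $\ell^1$-norms, and their $\ell^2$-norms are at most $Cs^{-1/4}$ and $Cs^{-3/4}$. Both claims follow.
\end{proof}

\subsection{Identification of the leading term}
For an integrable random variable $F$, put
\[
\sn F=\big\|\E[F\mid Z]-\E F\big\|_1 .
\]
This seminorm vanishes on constants, depends only on $\E[F\mid Z]$, and is at most $2\|F\|_1$.

Let $\beta\in\{1,2\}$, and let $f$ be a real polynomial of degree at most two on $(\R^d)^\beta$. For $u=w$ or $u=m$, and for $0\le l<\beta$, write
\[
f_j=f(\xi_j,\dots,\xi_{j+\beta-1}),\qquad c_l=\E[f_j\,\xi_{j+l}]\in\R^d,\qquad f_j^u=f_j-\sum_{l<\beta}c_l\cdot u_{j+l}.
\]
The next lemma says that, given $Z$, differences of $f_j$ can be replaced by differences of a linear field.

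\begin{lemma}\label{lem:replace}
Let $H_1,H_2,\dots$ be real affine functions of $\eta$, finitely many of them nonzero, and let $h_j=\|H_j\|_2$. For $u=w$ and for $u=m$,
\[
\sn{\textstyle\sum_jH_j\,(f_j^u-f_{j+\beta}^u)}\le C\big(\ep\,|h|_{\ell^{4/3}}+\ep^2|h|_{\ell^1}\big),
\]
where $C$ may depend on $f$.
\end{lemma}

\begin{proof}
First let $u=w$. For each $j$ put $F_j=f_j-f_{j+\beta}$ and
\[
\chi_{j,l}=\tfrac12F_j\,(\xi_{j+l}-\xi_{j+\beta+l}),\qquad\Gamma_{j,l}=H_j\,(w_{j+l}-w_{j+\beta+l}).
\]
The vector $\chi_{j,l}$ is a polynomial of degree at most three in $\xi$. Its mean is $c_l$, and it is bounded in $L^{4/3}$. The vector $\Gamma_{j,l}$ depends only on $\eta$, and $\|\Gamma_{j,l}\|_2\le C\ep h_j$. By the definition of $f^w$ and by \eqref{eq:L},
\begin{align*}
H_j(f_j^w-f_{j+\beta}^w)&=H_jF_j-\sum_lc_l\cdot\Gamma_{j,l},\\
\tfrac12F_j\big(H_jL-\E[H_jL\mid\xi]\big)&=\sum_l\chi_{j,l}\cdot(\Gamma_{j,l}-\E\Gamma_{j,l}).
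\end{align*}
So by \eqref{eq:approx}, at a cost $C\ep^2h_j$ in the seminorm, we may replace $H_j(f_j^w-f_{j+\beta}^w)$ by
\[
\chi_j=\sum_l(\chi_{j,l}-c_l)\cdot(\Gamma_{j,l}-\E\Gamma_{j,l}).
\]
By independence, $\E[\chi_j\mid\eta]=0$ and $\|\chi_j\|_{4/3}\le C\ep h_j$. The case $u=w$ now follows from \eqref{eq:burk} with $r=4/3$.

The sums for $u=m$ and $u=w$ differ by a bounded number of terms of the form
\[
\sum_{j\le n}H_j'\,(\nabla^*(w-m))_j^a=-\sum_{j\le n}(\tilde p_{2s}^aH')_j\,(\nabla^*(\xi-w))_j^a .
\]
Here $H'$ is a constant multiple of a shift of $H$, and the equality comes from \eqref{eq:rho}. By \eqref{eq:ghost}, the right side is covered by the case already proved, with $\beta=1$ and $f(x)=x^a$. The matrix $\tilde p_{2s}^a$ is nonnegative and contracts $\ell^1$ and $\ell^{4/3}$, so the same bound holds.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:score}]
By Lemma~\ref{lem:size} and \eqref{eq:basic}, the variable to be estimated has $L^{p/2}$-norm at most $Cs^{-1}$. By interpolation it suffices to bound its $L^1$-norm by $Cs^{-21/20}$. It is centered and is a function of $Z$, so its $L^1$-norm equals its seminorm.

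Let $\theta_j=\frac12\Delta_j\otimes\Delta_j-I$. Apply \eqref{eq:approx} with $\beta=1$, $H=1$ and $F=\Delta_j^a$. It shows that each entry of $\nabla^*\rho$ differs from the corresponding entry of $\tilde P\,\E[(\theta_jg_j)_j\mid Z]$ by at most $C\ep^2=Cs^{-3/2}$ in $L^1$.

We have $\E[\theta_j^{ab}\xi_j^c]=\E[\theta_j^{ab}\xi_{j+1}^c]=\frac12\kappa_{abc}$. In the notation of Lemma~\ref{lem:replace}, with $\beta=2$, this says that $\theta_j^m=\theta_j-\frac12\kappa[m_j+m_{j+1}]$. Since $\kappa$ is symmetric,
\begin{equation}\label{eq:split}
\theta_jg_j=\tfrac12\big(\nabla^*\kappa[m,m]\big)_j+\tfrac12\kappa\big[m_j+m_{j+1},(\nabla^*(w-m))_j\big]+\theta_j^mg_j .
\end{equation}
We apply $\tilde P$ to each of the three terms.

The first term gives $v_s^\kappa(Z)$ plus a constant.

In the second term, $m$ is a function of $Z$, and $\E[\nabla^*(w-m)\mid Z]=-\tilde P\nabla^*\rho$ by \eqref{eq:rho}. By \eqref{eq:basic}, Lemma~\ref{lem:size} and the Cauchy--Schwarz inequality, this term contributes at most $Cs^{-1/4}s^{-1}$.

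For the third term, fix $a,b$ and let $f_j=\theta_j^{ab}$. We have to estimate the seminorm of $\sum_j\tilde p_s^a(i,j)\,g_j^b\,f_j^m$. For an integer $M\ge1$, write
\begin{equation}\label{eq:average}
f_j^m=\frac1M\sum_{t=0}^{M-1}f_{j+2t}^m+\sum_{t=0}^{M-1}\Big(1-\frac{t+1}M\Big)\big(f_{j+2t}^m-f_{j+2t+2}^m\big).
\end{equation}
The variables $f_{j+2t}$ are centered and i.i.d., and the covariance of $m$ is $P^2\le I$. So the average in \eqref{eq:average} has $L^2$-norm at most $CM^{-1/2}$, and it contributes at most $C\ep M^{-1/2}$. The rest of \eqref{eq:average} contributes $\sum_jH_j(f_j^m-f_{j+2}^m)$, where
\[
H_j=\sum_{t=0}^{M-1}\Big(1-\frac{t+1}M\Big)\tilde p_s^a(i,j-2t)\,g_{j-2t}^b
\]
and terms with $j-2t\notin[1,n]$ are omitted. These coefficients satisfy $|h|_{\ell^\infty}\le C\ep$ and $|h|_{\ell^1}\le C\ep M$. Hence $|h|_{\ell^{4/3}}\le C\ep M^{3/4}$. By Lemma~\ref{lem:replace}, the third term of \eqref{eq:split} contributes at most
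\[
C\big(\ep M^{-1/2}+\ep^2M^{3/4}+\ep^3M\big).
\]
For $M=\lceil s^{3/5}\rceil$ this is at most $Cs^{-21/20}$.
\end{proof}

\section{Construction of the Coupling}\label{sec:flow}

Theorem~\ref{thm:expansion}(i) is the case $t=\infty$ of the next proposition. Finite values of $t$ will be used for Theorem~\ref{thm:typical}.

\begin{proposition}\label{prop:flow}
There are random vectors $\zeta_t$ with law $\gamma_t$, $1\le t\le\infty$, defined jointly with $\xi$, such that for $1\le r<p/2$
\begin{equation}\label{eq:flow}
\max_{i\le n}\big\|\big(\nabla^{-1}(\xi-\zeta_t)-V_{1,t}^\kappa(\zeta_t)\big)_i\big\|_r\le C .
\end{equation}
Moreover, $d_{\mathrm{TV}}(\gamma_t,\gamma_\infty)\le C\sqrt{n/t}$.
\end{proposition}

\begin{proof}
The measure $\gamma_s$ is the law at time $s$ of the solution of $dz=-Az\,ds+\sqrt{2A}\,dW_s$ started from $\xi$. Its Fokker--Planck equation is the continuity equation with velocity field $-A\rho_s$.

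We use the following result \cite[Proposition 8.1.8]{AGS}. Suppose that a narrowly continuous curve of probability measures solves a continuity equation on a compact time interval. Suppose that the field is locally bounded and locally Lipschitz in space, uniformly in time, and that it is integrable in space and time against the curve. Then the flow of the field exists on the whole interval for almost every initial point, and it carries the initial measure along the curve.

Our field has this regularity on every interval $[1,t]$, because $\gamma_s$ is a Gaussian convolution. Its integrability follows from Lemma~\ref{lem:size}. So the solution of
\[
\zeta_1=Z_1,\qquad\frac{d\zeta_s}{ds}=-A\rho_s(\zeta_s)
\]
exists almost surely for all $s\ge1$, and $\zeta_s$ has law $\gamma_s$. Lemma~\ref{lem:size} gives
\begin{equation}\label{eq:cauchy}
\|(\zeta_s-\zeta_t)_i\|_2\le Cs^{-1/2},\qquad1\le s\le t .
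\end{equation}
Hence $\zeta_t$ converges in $L^2$ to a vector $\zeta_\infty$ with law $\gamma_\infty$, and \eqref{eq:cauchy} also holds for $t=\infty$.

Since $\nabla^{-1}A=\Sigma^{-1}\nabla^*$, the vector in \eqref{eq:flow} equals
\begin{multline*}
\nabla^{-1}(\xi-Z_1)+\Sigma^{-1}\int_1^t\big(\nabla^*\rho_s(\zeta_s)-v_s^\kappa(\zeta_s)\big)\,ds\\
+\Sigma^{-1}\int_1^t\big(v_s^\kappa(\zeta_s)-v_s^\kappa(\zeta_t)\big)\,ds .
\end{multline*}
The covariance of $\xi-Z_1$ is $2(I-P_1)\le2A$. So the first term has covariance at most $2\Sigma^{-1}$. Its entries are linear forms in $(\xi,\eta)$, and are thus bounded in $L^p$. The entries of the second term are bounded in $L^r$ by Proposition~\ref{prop:score}. In the third term,
\[
v_s^\kappa(\zeta_s)-v_s^\kappa(\zeta_t)=\tfrac12\nabla^*P_s\,\kappa\big[P_s(\zeta_s+\zeta_t),P_s(\zeta_s-\zeta_t)\big].
\]
By Lemma~\ref{lem:kernel}, \eqref{eq:basic} and \eqref{eq:cauchy}, each entry has $L^1$-norm at most $Cs^{-1/2}s^{-1/4}s^{-1/2}$. Its $L^{p/2}$-norm is at most $Cs^{-1}$ by \eqref{eq:basic}. By interpolation, its $L^r$-norm is at most $Cs^{-1-\delta}$ for some $\delta>0$. This proves \eqref{eq:flow}.

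Finally, de Bruijn's identity \cite[Section 5.2]{BGL} states that the relative entropy of $\gamma_t$ with respect to $\gamma_\infty$ equals
\[
\int_t^\infty\E\inn{\rho_s(Z_s),A\rho_s(Z_s)}\,ds=\int_t^\infty\E|\Sigma^{-1/2}\nabla^*\rho_s(Z_s)|^2\,ds .
\]
This is at most $Cn/t$ by Lemma~\ref{lem:size}. Pinsker's inequality gives the last claim.
\end{proof}

\section{A Cubic Potential and Approximate Duality}\label{sec:dual}

Let $\xi,\xi'\in\HH$ be two vectors as in Theorem~\ref{thm:expansion}, with third moment tensors $\kappa,\kappa'$ and partial sums $S,S'$. Put $\tau=\kappa-\kappa'$. The constant \eqref{eq:K} of the walks $\Sigma^{1/2}S$ and $\Sigma^{1/2}S'$ is
\begin{equation}\label{eq:K2}
\K=\frac1{12\pi}\sum_{a,b,c}\tau_{abc}^2\sqrt{\frac{\lambda_a\lambda_b\lambda_c}{\lambda_a+\lambda_b+\lambda_c}} .
\end{equation}

\subsection{The potential and its energy}
Define
\begin{align*}
\phi_s(z)&=\tfrac16\big\langle P_sz,\ \tau[P_sz,P_sz]-3\,\E\,\tau[P_s\eta,P_s\eta]\big\rangle,\\
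G(s)&=\tfrac16\sum_{a,b,c}\tau_{abc}^2\sum_{i,j}p_s^a(i,j)\,p_s^b(i,j)\,p_s^c(i,j).
\end{align*}
Then $\nabla^*\partial\phi_s=v_s^\tau$. For $1\le s_0\le s_1\le\infty$, put
\[
\Phi=\int_{s_0}^{s_1}\phi_s\,ds,\qquad U=V_{s_0,s_1}^\tau=\Sigma^{-1}\nabla^*\partial\Phi .
\]
The lower cutoff $s_0$ will be a fixed number. Constants may depend on it unless we say otherwise, but they do not depend on $s_1$. The value of $\K$ comes from the following computation, which is carried out in Appendix~\ref{app}.

\begin{lemma}\label{lem:G}
For $s\ge1$ we have $0\le G(s)\le Cns^{-1}e^{-cs/n^2}$ and
\[
G(s)=\frac{\K n}{2s}+O\big(ns^{-2}+s^{-1/2}\big).
\]
\end{lemma}

\begin{lemma}\label{lem:energy}
Each of the quantities $\E\Phi(\xi)-\E\Phi(\xi')$ and $\E|U(\eta)|_\Sigma^2$ equals
\[
\frac\K2\,n\log(s_1\wedge n^2)+O(n).
\]
\end{lemma}

\begin{proof}
By independence of the sites, $\E\phi_s(\xi)-\E\phi_s(\xi')=G(s)$. So the first quantity is $\int_{s_0}^{s_1}G$, and Lemma~\ref{lem:G} gives its value.

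The polynomial $\phi_s$ is a Wick cube. Wick's formula and a direct computation give
\[
\E[\phi_s(\eta)\phi_t(\eta)]=G(s+t),\qquad\E\,\phi_s(P_tz+Q_t\eta)=\phi_{s+t}(z).
\]
The second identity shows that $\mathcal L\phi_t=\frac d{dt}\phi_t$, where $\mathcal L=\operatorname{tr}(A\partial^2)-\inn{Az,\partial}$. By Gaussian integration by parts,
\[
\E\inn{\partial\phi_s(\eta),A\,\partial\phi_t(\eta)}=-\E[\phi_s(\eta)\,\mathcal L\phi_t(\eta)]=-G'(s+t).
\]
Since $|U|_\Sigma^2=\inn{\partial\Phi,A\partial\Phi}$, we obtain, with $G(\infty)=0$,
\[
\E|U(\eta)|_\Sigma^2=\int_{s_0}^{s_1}\big(G(s+s_0)-G(s+s_1)\big)\,ds .
\]
This differs from $\int_{s_0}^{s_1}G$ by $O(n)$, because $\int_t^{2t}G\le Cn$ for all $t\ge1$.
\end{proof}

When the largest scales are omitted, both quantities concentrate.

\begin{lemma}\label{lem:conc}
Let $n\ge3$. If $s_1\le n$, then $\|\Phi(\xi)-\E\Phi(\xi)\|_1\le Cn$, and likewise for $\xi'$. If $s_1\le n\log n$, then $\big\||U(\eta)|_\Sigma^2-\E|U(\eta)|_\Sigma^2\big\|_1\le Cn$.
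\end{lemma}

\begin{proof}
The cubic part of $6\phi_s(z)$ is $\sum_{j,k,l}\Theta_{jkl}(z_j,z_k,z_l)$, where the trilinear forms $\Theta_{jkl}$ have coefficients $\tau_{abc}\sum_ip_s^a(i,j)p_s^b(i,k)p_s^c(i,l)$. They satisfy
\[
\sum_{j,k,l}|\Theta_{jkl}|^2=6G(2s)\le Cn/s,\qquad|\Theta_{jjj}|\le C/s .
\]
We split $6\phi_s(\xi)$ according to the number of distinct indices. For $j\ne l$, the linear part of $\phi_s$ subtracts from $\Theta_{jjl}(\xi_j,\xi_j,\xi_l)$ its mean with respect to $\xi_j$. After this subtraction, the terms with two or three distinct indices are centered in each of their variables. They are orthogonal unless their index sets coincide, so their sum has variance at most $Cn/s$. The terms with one index are independent. By \eqref{eq:burk}, their centered sum has $L^{4/3}$-norm at most $Cn^{3/4}/s$. The first claim follows by integrating $\sqrt{n/s}+n^{3/4}/s$ over $[1,n]$.

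By Lemma~\ref{lem:kernel}(c), the Jacobian of $v_s^\tau$ at $\eta$ has operator norm at most $Cs^{-1/2}\max_i|(P_s\eta)_i|$. The $L^2$-norm of this bound is at most $Cs^{-3/4}\sqrt{\log n}$. The Gaussian Poincar\'e inequality gives $\operatorname{Var}|U(\eta)|_\Sigma\le Cs_1^{1/2}\log n$. Also, $\E|U(\eta)|_\Sigma^2\le Cn\log n$. By the Cauchy--Schwarz inequality, the norm in the second claim is at most $Cs_1^{1/4}n^{1/2}\log n\le Cn$.
\end{proof}

\subsection{The duality inequality}
Consider an \emph{arbitrary} coupling of $\xi$ and $\xi'$, together with a random vector $D_0\in\R^d$ such that $\|D_0\|_2\le2\sqrt d$. Define $D\in\HH$ by
\[
D_i=D_0+S_i-S_i' .
\]
The offset $D_0$ is needed only in continuous time. Let $\zeta$ be a standard Gaussian vector on the same space such that
\begin{equation}\label{eq:glue}
\xi'-\zeta=\nabla\big(V^{\kappa'}(\zeta)+R'\big),\qquad\E|R'|^2\le Cn .
\end{equation}
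Such a $\zeta$ can always be added: we sample it from its conditional law given $\xi'$ under the coupling of Theorem~\ref{thm:expansion}(i). From now on we write $U=U(\zeta)$.

\begin{proposition}\label{prop:dual}
There is $s_0\ge1$, depending only on $\Sigma$, $p$ and the two step laws, with the following property. For every $s_1\in[s_0,\infty]$ there is a random variable $\Xi\ge0$ with $\E\Xi\le Cn$ such that
\begin{equation}\label{eq:pyth}
\tfrac12|D-U|_\Sigma^2-\Xi\ \le\ |D|_\Sigma^2-\Big(2\Phi(\xi)-2\Phi(\xi')-|U|_\Sigma^2\Big)\ \le\ \tfrac32|D-U|_\Sigma^2+\Xi .
\end{equation}
\end{proposition}

\begin{proof}
In this proof the constants do not depend on $s_0$. The letter $\Xi$ denotes nonnegative variables of mean $O(n)$, which may change from line to line. Since $|D|_\Sigma^2=|D-U|_\Sigma^2+2\inn{D,U}_\Sigma-|U|_\Sigma^2$, it suffices to prove
\begin{equation}\label{eq:goal}
\big|\Phi(\xi)-\Phi(\xi')-\inn{D,U}_\Sigma\big|\le\tfrac14|D-U|_\Sigma^2+\Xi .
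\end{equation}
We expand $\Phi$ around $\zeta$. Let $\hat D_0=(D_0,0,\dots,0)\in\HH$, so that $\xi-\xi'=\nabla D-\hat D_0$. The linear term is
\[
\inn{\partial\Phi(\zeta),\xi-\xi'}=\inn{D,U}_\Sigma-D_0\cdot(\partial\Phi(\zeta))_1 .
\]
By \eqref{eq:basic}, $\|(\partial\Phi(\zeta))_1\|_2\le C\int_1^\infty s^{-1/2}e^{-cs/n^2}ds\le Cn$. So the last product can be absorbed into $\Xi$.

It remains to estimate the Taylor remainders
\[
\mathcal R(z)=\Phi(z)-\Phi(\zeta)-\inn{\partial\Phi(\zeta),z-\zeta},\qquad z\in\{\xi,\xi'\}.
\]
Put $M_{s,i}=|(P_sz)_i|+|(P_s\zeta)_i|$. As $\phi_s$ is a sum of cubic forms and a linear form,
\[
|\mathcal R(z)|\le C\int_{s_0}^\infty\sum_iM_{s,i}\,|(P_s(z-\zeta))_i|^2\,ds .
\]
Since $p>4$, we can choose $\alpha>0$ with $p/4-\alpha(p-3)>1$. When $M_{s,i}>s^{-\alpha}$, the summand is at most $M_{s,i}^3\le s^{\alpha(p-3)}M_{s,i}^p$. Moreover, $\E M_{s,i}^p\le Cs^{-p/4}$ by \eqref{eq:basic}. Hence
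\begin{equation}\label{eq:rem}
|\mathcal R(z)|\le C\int_{s_0}^\infty s^{-\alpha}|P_s(z-\zeta)|^2\,ds+\Xi .
\end{equation}
By \eqref{eq:glue}, $z-\zeta$ is a sum of some of the five vectors
\[
\nabla V^{\kappa'}(\zeta),\qquad\nabla U,\qquad\nabla R',\qquad-\hat D_0,\qquad\nabla(D-U).
\]
We estimate their contributions to \eqref{eq:rem} in turn.

Let $v_t$ stand for $v_t^{\kappa'}(\zeta)$ or $v_t^\tau(\zeta)$. By \eqref{eq:basic} and Lemma~\ref{lem:kernel}(c), we have $\E|v_t|^2\le Cnt^{-2}$ and $\E|\nabla v_t|^2\le Cnt^{-3}$. We use the first bound for $t\le s$, together with the bound on $P_s\nabla$, and the second for $t>s$. Integration in $t$ gives
\[
\E|P_s\nabla V^{\kappa'}(\zeta)|^2+\E|P_s\nabla U|^2\le Cns^{-1}(1+\log s)^2 .
\]
Next, $\E|P_s\nabla R'|^2\le Cns^{-1}$ and $\E|P_s\hat D_0|^2\le Cs^{-1/2}e^{-cs/n^2}$. So the first four vectors contribute variables of mean $O(n)$. The fifth contributes at most
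\[
C\int_{s_0}^\infty s^{-1-\alpha}ds\ |D-U|_\Sigma^2\le Cs_0^{-\alpha}|D-U|_\Sigma^2 .
\]
Taking $s_0$ large proves \eqref{eq:goal}.
\end{proof}

\section{Proofs of the Main Results}\label{sec:proofs}

Fix $s_0$ as in Proposition~\ref{prop:dual}. We may assume $n\ge\max(s_0,3)$, since bounded $n$ only affects constants. By \eqref{eq:basic},
\begin{equation}\label{eq:cutoff}
\E\big|V^\tau(\zeta)-V_{s_0,\infty}^\tau(\zeta)\big|_\Sigma^2\le Cn .
\end{equation}

\subsection{Lower bounds}
Take expectations in \eqref{eq:pyth} with $s_1=\infty$. By Lemma~\ref{lem:energy}, every coupling satisfies
\begin{equation}\label{eq:lower}
\E|D|_\Sigma^2\ge\K\,n\log n-Cn+\tfrac12\,\E|D-U|_\Sigma^2 .
\end{equation}
Now use \eqref{eq:pyth} with $s_1=n$. By Lemmas~\ref{lem:energy} and~\ref{lem:conc}, the variable $2\Phi(\xi)-2\Phi(\xi')-|U|_\Sigma^2$ is then within $O(n)$ of $\frac\K2n\log n$ in $L^1$. Hence every coupling also satisfies
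\begin{equation}\label{eq:lower2}
\E\Big(\frac\K2\,n\log n-|D|_\Sigma^2\Big)_+\le Cn .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:expansion}(ii)]
Take $\xi'=\zeta$ and $D_0=0$, so that \eqref{eq:glue} holds with $\kappa'=0$ and $R'=0$. Combine \eqref{eq:lower} with \eqref{eq:cutoff}.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorems~\ref{thm:cost}, \ref{thm:growth} and~\ref{thm:typical}]
For random walks, apply \eqref{eq:lower} and \eqref{eq:lower2} to the standardized steps, with $n=T$ and $D_0=0$.

For L\'evy processes, fix a path coupling and let $n=\lfloor T\rfloor-1$. For $u\in[0,1]$, put
\begin{gather*}
\xi_i=\Sigma^{-1/2}(X_{u+i}-X_{u+i-1}),\qquad\xi_i'=\Sigma^{-1/2}(Y_{u+i}-Y_{u+i-1}),\\
D_0=\Sigma^{-1/2}(X_u-Y_u).
\end{gather*}
The step laws do not depend on $u$, and $\|D_0\|_2\le2\sqrt d$. We have $|D|_\Sigma^2=\sum_{i=1}^n|X_{u+i}-Y_{u+i}|^2$, and the integral of this sum over $u\in[0,1]$ is at most $\int_0^T|X_t-Y_t|^2dt$. Integrating \eqref{eq:lower} over $u$ gives $\cC_T\ge\K T\log T-CT$. Integrating \eqref{eq:lower2} and using the convexity of the positive part gives Theorem~\ref{thm:typical}(i).

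Finally, a coupling that violates Theorem~\ref{thm:growth}(ii) would violate the lower bound on $\cC_T$ for large $T$.
\end{proof}

\subsection{Upper bounds}
Now let $\xi_i=\Sigma^{-1/2}(X_i-X_{i-1})$ and $\xi_i'=\Sigma^{-1/2}(Y_i-Y_{i-1})$. A coupling of $\xi$ and $\xi'$ extends to a path coupling. We sample $X$ given $\xi$ and $Y$ given $\xi'$, conditionally independently.

For a L\'evy process, the conditional mean of $X_t$ given $\xi$ is the linear interpolation between integer times, for $t\le n$. This follows from the exchangeability of the increments when $t$ is rational, and from $L^1$-continuity in general. The deviation from this mean is bounded in $L^2$. So for $0\le i<n$ and $u\in[0,1]$, orthogonality and convexity give
\begin{equation}\label{eq:interp}
\E|X_{i+u}-Y_{i+u}|^2\le(1-u)\,\E|X_i-Y_i|^2+u\,\E|X_{i+1}-Y_{i+1}|^2+C .
\end{equation}

Couple each of $\xi,\xi'$ with a standard Gaussian vector as in Theorem~\ref{thm:expansion}(i), and glue the two couplings along that vector $\zeta$. Since $V^\kappa$ is linear in $\kappa$, we obtain
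\begin{equation}\label{eq:both}
\max_{i\le n}\|S_i-S_i'-V^\tau(\zeta)_i\|_2\le C .
\end{equation}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:cost}]
Let $n=\lceil T\rceil$, and use the coupling \eqref{eq:both} with $D_0=0$ and $s_1=\infty$. By \eqref{eq:cutoff}, $\E|D-U|_\Sigma^2\le Cn$. The second inequality in \eqref{eq:pyth} and Lemma~\ref{lem:energy} give
\[
\sum_{i=1}^n\E|X_i-Y_i|^2=\E|D|_\Sigma^2\le\K\,n\log n+Cn .
\]
This is the claim for random walks. For L\'evy processes, integrate \eqref{eq:interp}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:donsker}]
Work on $[0,n]$, before rescaling. The polygonal line and the Brownian motion are each within $O(\sqrt n)$, in $L^2(\PP\otimes dt)$, of the step function that takes their value at $\lceil t\rceil$. By Theorem~\ref{thm:cost}, the $W_2$-distance between the laws of the two step functions is $\sqrt{\K n\log n}+O(\sqrt n)$, with $\K=(\E\xi_1^3)^2/(12\sqrt3\,\pi)$. Apply the triangle inequality, and note that rescaling divides all distances by $n$.
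\end{proof}

For the growth theorem we need the variance of the corrector at one site. It is computed in Appendix~\ref{app}.

\begin{lemma}\label{lem:site}
If $n\ge2i$, then $\|\Sigma^{1/2}V^\tau(\eta)_i\|_2\le\sqrt{\K\log i}+C$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:growth}(i)]
By \eqref{eq:both} and Lemma~\ref{lem:site}, for each $n$ there is a coupling of the two infinite sequences of increments such that
\[
\|X_i-Y_i\|_2\le\sqrt{\K\log i}+C\qquad\text{for }1\le i\le n/2 .
\]
These couplings have fixed marginals, so they are tight in the product topology. By lower semicontinuity, any weak limit point satisfies the bound for all $i$. Extend it to a path coupling, and use $\|X_t-Y_t\|_2\le\|X_{\lfloor t\rfloor}-Y_{\lfloor t\rfloor}\|_2+C$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:typical}(ii)]
Let $n=\lceil T\rceil$, and stop the flow of Proposition~\ref{prop:flow} at $t=n\log n$. By the total variation bound, there is a standard Gaussian vector $\zeta$ with $\PP(\zeta\ne\zeta_t)\le C(\log n)^{-1/2}$. Do the same for $\xi'$, and glue the two constructions along $\zeta$. By \eqref{eq:flow}, on an event whose probability tends to one,
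\[
S-S'=V_{1,t}^\tau(\zeta)+R,\qquad\text{where }\E|R|^2\le Cn .
\]
By Lemmas~\ref{lem:energy} and~\ref{lem:conc} with cutoffs $1$ and $t$, we have $|V_{1,t}^\tau(\zeta)|_\Sigma^2/(n\log n)\to\K/2$ in $L^1$. Hence $|S-S'|_\Sigma^2/(n\log n)\to\K/2$ in probability. This is the claim for random walks.

For L\'evy processes, the norm of $X-Y$ in $L^2[0,T]$ is at most $|S-S'|_\Sigma$ plus a variable with second moment $O(n)$. This gives the upper bound in probability, and part (i) gives the lower bound.
\end{proof}

\appendix
\section{Proofs of Lemmas~\ref{lem:kernel}, \ref{lem:G} and~\ref{lem:site}}\label{app}

Let $\pi_s^a$ be the transition function of the continuous-time simple random walk on $\Z$ that jumps in each direction at rate $1/\lambda_a$. Its Fourier transform is $e^{-s\omega(k)/\lambda_a}$, where $\omega(k)=2-2\cos k$. It is symmetric and unimodal, and its variance is $2s/\lambda_a$. In particular,
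\begin{equation}\label{eq:pi}
\pi_s^a(j)\le\min\Big(Cs^{-1/2},\frac1{2|j|+1}\Big),\qquad\sum_{l\ge j}|\pi_s^a(l)-\pi_s^a(l+1)|=\pi_s^a(j)\quad(j\ge0).
\end{equation}
Given a real function $u$ on $\{1,\dots,n\}$, let $\bar u$ be its extension to $\Z$ that is even about $\frac12$ and odd about $n+1$. Then $p_s^au=\pi_s^a*\bar u$ on $\{1,\dots,n\}$, and the right side vanishes at $n+1$. The same holds for $\tilde p_s^a$ with the extension that is odd about $0$ and even about $n+\frac12$. In that case the right side vanishes at $0$.

\begin{proof}[Proof of Lemma~\ref{lem:kernel}]
(a) The matrices $-\nabla\nabla^*$ and $-\nabla^*\nabla$ generate symmetric walks that are reflected at one end and killed at the other. Both $\nabla\nabla^*$ and $\nabla^*\nabla$ have the eigenvalues $\omega(\vartheta_k)$, where $\vartheta_k=\frac{(2k-1)\pi}{2n+1}$ and $1\le k\le n$. Their normalized eigenvectors are $\frac2{\sqrt{2n+1}}\cos((i-\frac12)\vartheta_k)$ and $\frac2{\sqrt{2n+1}}\sin(i\vartheta_k)$, respectively. So the entries of the kernels are at most
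\[
\frac Cn\sum_{k\ge1}e^{-2csk^2/n^2}\le Cs^{-1/2}e^{-cs/n^2}.
\]

(b) The two extensions preserve the supremum norm. By \eqref{eq:pi}, the norms of $\nabla^*p_s^a$ and $\nabla\tilde p_s^a$ on $\ell^\infty$ are at most $2\pi_s^a(0)\le Cs^{-1/2}$. This is the $\ell^1$ bound on the rows. For the $\ell^2$ bound, write $\nabla^*P_s=(\nabla^*P_{s/2})P_{s/2}$ and note that the rows of $P_{s/2}$ have $\ell^2$-norm at most $Cs^{-1/4}$ by (a). The same argument applies to $\nabla\tilde P_s$.

(c) The operator norms follow from the spectral theorem. The last matrix equals $\Sigma\tilde A\tilde P_{2s}(I-\tilde P_{2s})^{-1}$. Since $xe^{-2x}/(1-e^{-2x})\le e^{-x}$ for $x>0$, it is at most $Cs^{-1}\tilde P_s$ as a quadratic form. Now use (a).
\end{proof}

For the other two lemmas we compare the kernels with those on $\Z$. Put $d_i=\min(i,n+1-i)$, and extend $p_s^a(i,j)$ by zero when an index leaves $[1,n]$. For bounded $u$ on $\Z$, we have $p_s^au-\pi_s^a*u=\pi_s^a*(\bar u-u)$ on $[1,n+1]$, and $\bar u-u$ vanishes on $[1,n]$. Chebyshev's inequality and \eqref{eq:pi} therefore give, for $1\le i\le n$,
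\begin{align}
\sum_{j\in\Z}\big|p_s^a(i,j)-\pi_s^a(i-j)\big|&\le C\min(1,s/d_i^2),\label{eq:comp}\\
\sum_{j\in\Z}\big|p_s^a(i,j)-p_s^a(i+1,j)-\pi_s^a(i-j)+\pi_s^a(i+1-j)\big|&\le C/d_i .\label{eq:comp2}
\end{align}

\begin{proof}[Proof of Lemma~\ref{lem:G}]
The first claim follows from Lemma~\ref{lem:kernel}(a). By \eqref{eq:comp} and the uniform bounds on the kernels,
\[
\Big|\sum_{i,j}(p_s^ap_s^bp_s^c)(i,j)-n\sum_{j\in\Z}(\pi_s^a\pi_s^b\pi_s^c)(j)\Big|\le\frac Cs\sum_i\min(1,s/d_i^2)\le Cs^{-1/2},
\]
where the products are pointwise. By Fourier inversion,
\[
\sum_{j\in\Z}(\pi_s^a\pi_s^b\pi_s^c)(j)=\frac1{4\pi^2}\iint_{[-\pi,\pi]^2}\exp\Big(-s\Big(\frac{\omega(k)}{\lambda_a}+\frac{\omega(l)}{\lambda_b}+\frac{\omega(k+l)}{\lambda_c}\Big)\Big)dk\,dl .
\]
The exponent is even and vanishes only at the origin. The quadratic form $k^2/\lambda_a+l^2/\lambda_b+(k+l)^2/\lambda_c$ has determinant $(\lambda_a+\lambda_b+\lambda_c)/(\lambda_a\lambda_b\lambda_c)$. By Laplace's method, the right side equals
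\[
\frac1{4\pi s}\sqrt{\frac{\lambda_a\lambda_b\lambda_c}{\lambda_a+\lambda_b+\lambda_c}}+O(s^{-2}).
\]
Multiply by $n\tau_{abc}^2/6$, sum over $a,b,c$, and compare with \eqref{eq:K2}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:site}]
Extend $\eta$ to an i.i.d.\ standard Gaussian sequence on $\Z$. Put $y=P_s\eta$ and $F_j=\tau[y_j,y_j]-\E\,\tau[y_j,y_j]$, with $F_j=0$ outside $[1,n]$. Then $v_s:=v_s^\tau(\eta)=\frac12\nabla^*P_sF$. Define stationary sequences $y^\Z,F^\Z,v_s^\Z$ by the same formulas, with convolution by $\pi_s^a$ in place of $p_s^a$. Both $F_j$ and $F_j^\Z$ have $L^2$-norm at most $Cs^{-1/2}$. We claim that
\begin{equation}\label{eq:vZ}
\|(v_s-v_s^\Z)_i\|_2\le Cs^{-1/2}/d_i .
\end{equation}
By \eqref{eq:comp2}, replacing the outer kernel $\nabla^*P_s$ by its version on $\Z$ costs at most $Cs^{-1/2}/d_i$. By \eqref{eq:pi}, the sites with $|j-i|>d_i/2$ then contribute at most the same amount. At the other sites, \eqref{eq:comp} gives $\|y_j-y_j^\Z\|_4^2\le Cs^{-1/2}\cdot s/d_i^2$, and hence $\|F_j-F_j^\Z\|_2\le C/d_i$. The outer kernel has $\ell^1$-norm at most $Cs^{-1/2}$, so \eqref{eq:vZ} follows.

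Let $\sigma(t)=\|\Sigma^{-1/2}\int_1^t(v_s^\Z)_0\,ds\|_2$, which does not depend on $n$. By \eqref{eq:vZ} and stationarity,
\[
\big|\,\|\Sigma^{1/2}V_{1,t}^\tau(\eta)_i\|_2-\sigma(t)\big|\le C\sqrt t/d_i .
\]
Fix $t$, average the squares over $i$, and let $n\to\infty$. Lemma~\ref{lem:energy} then gives $\sigma(t)^2=\frac\K2\log t+O(1)$. If $n\ge2i$, we have $d_i=i$, and the choice $t=i^2$ yields
\[
\|\Sigma^{1/2}V_{1,i^2}^\tau(\eta)_i\|_2\le\sqrt{\K\log i}+C .
\]

It remains to treat the scales $s\ge i^2$. Write $v_s=\frac12\tilde P_s\nabla^*F$. The entry $(\nabla^*F)_j$ is the centered version of $\tau[y_j+y_{j+1},(\nabla^*y)_j]$, where $y_{n+1}=0$. By Lemma~\ref{lem:kernel}(b), its $L^2$-norm is at most $Cs^{-1}$. The $i$-th row of $\tilde P_s$ is the sum of the first $i$ rows of $\nabla\tilde P_s$, so its $\ell^1$-norm is at most $Cis^{-1/2}$. Thus $\|(v_s)_i\|_2\le Cis^{-3/2}$, and the integral of this bound over $[i^2,\infty)$ is at most $C$.
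\end{proof}

\end{document}
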